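\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}

\begin{document}
\title{A sharp recovery threshold for Partial Inversion\\ with highly coherent sensing matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensing matrices that come from physical devices often contain groups of nearly parallel columns. Partial Inversion (PartInv) was proposed for such matrices, but its guarantee requires every column used by the signal to be almost orthogonal to all other columns. We remove this requirement. If the support lies in a set of columns whose span has small correlation with the remaining columns, then PartInv recovers the signal exactly and is stable under noise, even when the columns in the set are nearly parallel. We determine how much correlation is admissible. For every size of the selected subset the answer is correct up to an absolute factor, and when this size equals the sparsity it is asymptotically exact. We also show that the original conclusion, recovery of a $K$-sparse signal in $K$ iterations, holds with the tolerance $1/(3\sqrt K)$ replaced by $1/7$ and with no condition on the sizes of the coefficients.
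\end{abstract}

\section{Introduction}

In super-resolution, an image is observed after it has been blurred and subsampled. Expanding the image in a wavelet basis leads to the model
\[
y=\Phi c+\eta ,
\]
where $\Phi$ is an $M\times N$ matrix, $\eta$ is noise, and $c$ has a support $T$ of small size $K$. Blurring makes overlapping wavelets hard to tell apart. The columns of $\Phi$ therefore come in groups, with strong correlation inside a group and weak correlation between groups.

The Partial Inversion method (PartInv) was introduced with this structure in mind~\cite{DN,CDN}. It keeps a set of $L\ge K$ columns and revises the set after each least squares fit. Chen, Divekar and Needell~\cite[Thm.~3.1]{CDN} proved that it finds $c$ in at most $K$ iterations when $\eta=0$. Their assumptions on $\Phi$, listed in \eqref{old} below, involve a tolerance $\delta\le 1/(3\sqrt K)$, and the signal must satisfy $|c_i|\ge3\delta\|c\|_2$ on $T$. Columns outside $T$ may be correlated with each other. However, a unit column in $T$ must have inner product at most $\delta$ with every other unit column, so the signal cannot use any strongly correlated group. Three questions are left open in~\cite{CDN}: the coherent case, the effect of noise, and whether the resulting $K^2\log(N/K)$ random measurements are needed.

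The iteration of PartInv coincides with Foucart's Hard Thresholding Pursuit (HTP) at sparsity level $L$. Foucart~\cite{F} proved stable recovery when the restricted isometry constant satisfies $\delta_{3L}<1/\sqrt3$. Bouchot, Foucart and Hitczenko~\cite{BFH} showed that under a restricted isometry property (RIP) a constant multiple of $K$ iterations suffices. A bound of $K$ iterations is known under a cumulative coherence condition~\cite[Ch.~5]{FR}. These results settle the last two questions for incoherent matrices, but one pair of nearly parallel columns violates their assumptions.

For ill-conditioned matrices, Jain, Tewari and Kar~\cite{JTK} analyze hard thresholding with a damped step and with $L$ of order $\kappa^2K$, where $\kappa$ is a restricted condition number. Axiotis and Sviridenko~\cite{AS} reach order $\kappa K$ with a different algorithm, and there is conditional evidence that the exponent of $\kappa$ cannot be lowered for general sparse least squares problems~\cite{LMW}. Other approaches build the correlation pattern into the algorithm~\cite{FL,GN}, or first cluster the columns by canonical correlations~\cite{BRGZ}.

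{\bf Contribution.} We analyze the unmodified algorithm when $T$ lies in a nearly isolated set $\Omega$ of at most $L$ columns. The algorithm is not told $\Omega$, the columns in $\Omega$ may have any finite condition number, and $L$ need not exceed $|\Omega|$. Isolation is measured by the cosine $\theta$ of an angle between subspaces. For an explicit number $\Gamma$ that depends only on singular value bounds, we prove that
\[
\text{PartInv succeeds if } 1/\theta>\Gamma+2,\qquad
\text{and with $L=K$ it can fail if } 1/\theta<\Gamma .
\]
The guarantee allows noise, and its condition involves neither $K$ nor the values of $c$. We also find the threshold for every ratio $|\Omega|/L$, up to an absolute factor. Finally, under the matrix assumptions of~\cite{CDN} with $\delta\le1/7$, we prove recovery in at most $K$ iterations without the magnitude condition.

{\bf Organization.} Section~\ref{sec:corr} defines nearly isolated sets. Section~\ref{sec:partinv} recalls the algorithm and states the theorems, and Section~\ref{sec:random} applies them to random matrices with correlated groups of columns. Section~\ref{sec:conc} lists open questions. The proofs are in the appendices.

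\section{Correlation Structure}\label{sec:corr}

For an index set $I$, let $\Phi_I$ be the corresponding column submatrix, $\Phi_I^\dagger$ its Moore--Penrose inverse, and $P_I=\Phi_I\Phi_I^\dagger$ the orthogonal projection onto its range. The restriction of a vector $c$ to $I$ is $c_I$, padded with zeros when convenient. Scalars are real or complex, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

We call $\Omega$ \emph{nearly isolated}, with positive parameters $a\le b$, $A$ and $\theta<1$, if
\begin{align}
a\|z\|\le\|\Phi_\Omega z\|&\le b\|z\| &&\text{for all } z, \label{H1}\\
\|\Phi_F\|\le A,\quad \|\Phi_F^\dagger\|&\le A &&\text{whenever } F\cap\Omega=\emptyset,\ |F|\le L, \label{H2}\\
\|P_FP_\Omega\|&\le\theta &&\text{whenever } F\cap\Omega=\emptyset,\ |F|\le 2L. \label{H3}
\end{align}
One should think of $\Omega$ as the union of the groups that the signal touches. Condition \eqref{H2} is taken from~\cite{CDN} and allows $\Phi_F$ to be rank deficient. The left side of \eqref{H3} is the largest canonical correlation between the two sets of columns, the quantity used for clustering in~\cite{BRGZ}. The ratio $b/a$ may be as large as we like.

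Throughout we take $b^2\ge3/2$. This is automatic if $\Omega$ contains two unit columns with correlation at least $1/2$, and otherwise $b$ can be enlarged. We write
\[
\kappa=\frac{b^2}{a^2},\qquad \Gamma=Ab\sqrt{\frac{\kappa+1}{2}} .
\]

\section{Partial Inversion}\label{sec:partinv}

Algorithm~\ref{alg} is the method of~\cite{CDN}, indexed so that iteration $k$ solves the $k$th least squares problem. Its initialization is the case $k=0$, in which $x^{(0)}=0$ and $\hat c=\Phi^*y$. Ties may be broken in any way.

\begin{algorithm}[htbp]
\caption{PartInv with subset size $L$}\label{alg}
\begin{algorithmic}[1]
\STATE $I_0\leftarrow\emptyset$
\FOR{$k=0,1,2,\dots$}
\STATE $x^{(k)}\leftarrow\Phi_{I_k}^\dagger y$ on $I_k$, and $0$ elsewhere
\STATE $r\leftarrow y-\Phi x^{(k)}$
\STATE $\hat c\leftarrow x^{(k)}$ on $I_k$, and $\Phi^*r$ elsewhere
\STATE $I_{k+1}\leftarrow$ the positions of $L$ entries of $\hat c$ of largest modulus
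\ENDFOR
\end{algorithmic}
\end{algorithm}

The analyses in~\cite{CDN,F} compare $\hat c$ with $c$. When $\Phi_\Omega$ is ill-conditioned these two vectors can be far apart, and a correct index with a large coefficient can be dropped. We instead track a potential which, for small $\theta$, is close to
\[
\Big(1+\frac1{\kappa+1}\Big)\|r\|^2-\frac{1}{2b^2}\|\Phi_\Omega^*r\|^2 .
\]
If dropping part of $\Omega$ increases the residual, then the new residual is correlated with the dropped columns, and the second term offsets the increase. This leads to our main result.

\begin{theorem}\label{main}
Let $y=\Phi c+\eta$, where $c$ is $K$-sparse. Suppose that $\supp(c)$ lies in a set $\Omega$ satisfying \eqref{H1}--\eqref{H3} and $|\Omega|\le\omega L$, where $0<\omega\le1$. Put
\[
D=\sqrt{\frac{\kappa+1}{2}}\;\frac{Ab\sqrt\omega+2\theta}{1-\theta^2},\qquad q=D\theta,\qquad \rho=1-\frac{1-q}{4(\kappa+1)} ,
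\]
and assume that $q<1$. Then for every $k\ge0$,
\begin{equation}\label{error}
\|x^{(k)}-c\|\le\Big(A+\frac1a\Big)\Big[4\rho^{k/2}\|y\|+9\Big(1+\frac{D}{1-q}\Big)\|\eta\|\Big].
\end{equation}
If $\eta=0$, then $\hat c=c$ after at most $K\big\lceil 4(\kappa+1)\ln(96\kappa)/(1-q)\big\rceil$ iterations.
\end{theorem}

The condition $q<1$ is close to necessary. Fix $0<a<1$, $b^2\ge3/2$, $A>1$ and $0<\omega\le1$. Let $\theta_*$ be the supremum of those $\theta\in(0,1)$ for which PartInv eventually finds $c$ in every noiseless problem that satisfies $\supp(c)\subseteq\Omega$, $|\Omega|\le\omega L$ and \eqref{H1}--\eqref{H3}.

\begin{theorem}\label{sharp}
If $\omega=1$, then
\begin{equation}\label{exact}
\Gamma\le\frac1{\theta_*}\le\Gamma+2 .
\end{equation}
For every $\omega$, with $\Theta=\max\{\Gamma\sqrt\omega,\ \kappa^{1/4}\}$,
\begin{equation}\label{order}
\frac{2}{5\Theta}\le\theta_*\le\frac{\sqrt2}{\Theta}.
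\end{equation}
The failures occur for real matrices with linearly independent unit columns, with $\Omega=\supp(c)$, and for every way of breaking ties. When $\omega=1$ they have $L=K$.
\end{theorem}

When the columns on the support are almost orthogonal to all others, we obtain the iteration count of~\cite{CDN} with a tolerance that does not depend on $K$.

\begin{theorem}\label{ksteps}
Let $y=\Phi c$, where $c$ has support $T$ of size $K\le L$. Let $A\ge1$ and $0<\delta\le1/7$. Assume that for all $T_1\subseteq T$ and all $|I|\le L$,
\begin{equation}\label{old}
\|\Phi_{T_1}^*\Phi_{T_1}c_{T_1}\|\ge(1-\delta)^2\|c_{T_1}\|,\qquad
\|\Phi_I\|\le A,\qquad \|\Phi_I^\dagger\|\le A,\qquad
\|P_I\Phi_{T\setminus I}\|\le\frac\delta A .
\end{equation}
Then $\hat c=c$ after at most $K$ iterations. For $A>1$ and any $\delta>0$, the number $K$ cannot be reduced.
\end{theorem}

\begin{remarks}
{\bfseries 1.} The conditions \eqref{old} are the four matrix assumptions of~\cite[Thm.~3.1]{CDN}. The two further assumptions made there, $\delta\le1/(3\sqrt K)$ and $|c_i|\ge3\delta\|c\|$, are strong enough that the initialization already finds the support. Indeed, for $K\ge4$, which is the range treated in that proof, the entries of $\Phi^*y$ have modulus at most $\delta\|c\|$ off $T$ and at least $(3(1-\delta)^2-1)\delta\|c\|>\delta\|c\|$ on $T$. Theorem~\ref{ksteps} covers signals for which all $K$ iterations are used.

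{\bfseries 2.} Let $\delta_s$ be the least number such that $|\,\|\Phi z\|^2-\|z\|^2|\le\delta_s\|z\|^2$ for all $s$-sparse $z$. If $\delta_{K+L}\le1/8$, then \eqref{old} holds with $A^2=8/7$ and $\delta=1/7$, because $\|P_I\Phi_{T\setminus I}\|\le\|\Phi_I^\dagger\|\,\|\Phi_I^*\Phi_{T\setminus I}\|\le A/8$. With $L=K$, recovery in $K$ iterations therefore needs only $O(K\log(eN/K))$ Gaussian measurements. If one asks only for convergence under the RIP, the constant in~\cite{F} is better than ours. Theorem~\ref{main} is aimed at matrices for which even $\delta_2$ is close to $1$.

{\bfseries 3.} The two bounds in \eqref{exact} have ratio $1+2/\Gamma$, so the threshold is asymptotically exact as any of $1/a$, $b$, $A$ grows. Damping does not help: failure for $\theta>1/\Gamma$ persists if $\Phi^*r$ in line 5 is multiplied by any fixed $\mu>0$ (see Case~1 of Appendix~\ref{app:sharp}).

{\bfseries 4.} The experiments in~\cite{CDN} show that increasing $L$ sometimes helps and sometimes hurts. The bound \eqref{order} describes the worst case. With $a,b,A$ fixed, the admissible $\theta$ grows like $\sqrt{L/|\Omega|}$ until it reaches order $\kappa^{-1/4}$, and then it stops growing. For a fixed matrix, the best constants $A$ and $\theta$ are nondecreasing in $L$, which works in the opposite direction.
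\end{remarks}

\section{Random Matrices with Correlated Column Subsets}\label{sec:random}

Theorem~\ref{main} gives a bound on $M$ in the correlated case, which was asked for in~\cite{CDN}. Let $\Sigma$ be a block diagonal covariance matrix with eigenvalues in $[\lambda,\Lambda]$, where $0<\lambda\le1\le\Lambda$. The blocks are otherwise arbitrary.

\begin{corollary}\label{gauss}
Let the rows of $\Phi$ be independent $N(0,\Sigma/M)$ vectors, and let $3L\le N$. There is an absolute constant $C_0$ such that if
\[
M\ge C_0\,\frac{\Lambda^2}{\lambda}\max\Big\{\Lambda,\frac1\lambda\Big\}\,L\log\frac{eN}{L},
\]
then the following holds with probability at least $1-2e^{-L}$. For every $c$ supported on a union of blocks of total size at most $L$, Theorem~\ref{main} applies with $\kappa=3\Lambda/\lambda$ and $q\le6/7$.
\end{corollary}

The dependence on $L$ and $N$ is the same as for independent entries. Measurement bounds of a similar size follow from~\cite{JTK} for damped methods with an enlarged subset. Corollary~\ref{gauss} needs no step size, and the subset only has to be large enough to hold the active blocks.

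\section{Conclusion and Future Work}\label{sec:conc}

PartInv recovers signals carried by strongly correlated columns, provided that these columns are jointly isolated from the others, and Theorem~\ref{sharp} identifies the degree of isolation required. We do not know whether the factor $\kappa\log\kappa$ in the iteration count of Theorem~\ref{main} is necessary, or where $1/\theta_*$ lies in $[\Gamma,\Gamma+2]$. We have also not verified \eqref{H3} for particular filtered wavelet matrices. In those matrices neighboring trees overlap, and a version of the theorem for gradually decaying correlations would be useful.

\appendix

\section{Proof of Theorem~\ref{main}}

Both of our iteration counts use the following elementary fact. It is in the spirit of a lemma of Goemans used by Radzik~\cite{R}, and it replaces the sorting argument of~\cite{BFH}.

\begin{lemma}\label{sums}
Let $\sigma_0,\dots,\sigma_K$ be subset sums of $K$ nonnegative numbers. If $\sigma_{j+1}\le\sigma_j/2$ for all $j<K$, then $\sigma_K=0$.
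\end{lemma}

\begin{proof}
Order the numbers as $w_1\ge\dots\ge w_K$, and put $W_j=w_j+\dots+w_K$ and $W_{K+1}=0$. A positive subset sum $\sigma$ lies in some interval $(W_{j+1},W_j]$. It then includes a term $w_i$ with $i\le j$, so $2\sigma>w_j+W_{j+1}=W_j$. Thus $\sigma$ lies in one of the $K$ intervals $(W_j/2,W_j]$. Each of these contains at most one term of the sequence, so some term is zero, and so are all later ones.
\end{proof}

Put $h=1/(\kappa+1)\le1/2$, $X=Ab\sqrt\omega$ and $P=P_\Omega$. The assumption $q<1$ gives $2\theta^2<1-\theta^2$, so $\theta^2<1/3$. Fix $k\ge0$, write $I=I_k$ and $x=x^{(k)}$, and let $r$ and $\hat c$ be as in Algorithm~\ref{alg}. Define
\[
F=I\setminus\Omega,\qquad p=\Phi x_F,\qquad v=y-\Phi x_\Omega=r+p,\qquad s=Pr,\qquad g=\Phi_\Omega^*r=\Phi_\Omega^*s .
\]
A prime denotes the same quantity at iteration $k+1$. Since $r$ is orthogonal to the range of $\Phi_I$, we have $r\perp p$, and $g$ vanishes on $I\cap\Omega$. Hence $x_\Omega$ and $g$ have disjoint supports, and $\hat c_\Omega=x_\Omega+g$.

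\subsection*{Step 1: The entries of $\Omega$ that are not selected}

Let $U=F\cup F'$ and $\ell=\|P_Uv\|$, so that $\ell^2=\|p\|^2+\|P_Ur\|^2$. By \eqref{H3},
\begin{equation}\label{Pp}
\|Pp\|\le\theta\|p\|\le\theta\ell .
\end{equation}
Thus $\|Pv\|\le\|s\|+\theta\ell$. Since $(\Id-P)v=(\Id-P)\eta$ and $|U|\le2L$, we also have $\ell\le\theta\|Pv\|+\|\eta\|$. These two inequalities give
\begin{equation}\label{ell}
\ell\le\frac{\theta\|s\|+\|\eta\|}{1-\theta^2},\qquad \|Pv\|\le\frac{\|s\|+\theta\|\eta\|}{1-\theta^2}.
\end{equation}
By the Cauchy--Schwarz inequality and $\theta^2<1/3$, the second bound gives $\|Pv\|^2\le3(\|s\|^2+\|\eta\|^2)$. Therefore
\begin{equation}\label{vbound}
\|v\|^2\le3\|s\|^2+4\|\eta\|^2 .
\end{equation}

The vector $x$ is orthogonal to $\ker\Phi_I$, so $x_F$ is orthogonal to $\ker\Phi_F$ and $x_F=\Phi_F^\dagger p$. By \eqref{H2},
\[
\|\hat c_{F'}\|^2\le\|x_F\|^2+\|\Phi_{F'}^*P_Ur\|^2\le A^2\ell^2 .
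\]
No entry of $\hat c$ on $\Omega\setminus I'$ exceeds in modulus any entry on $F'$. Moreover, with $j=|\Omega\cap I'|$ we have $|\Omega\setminus I'|\le\omega L-j\le\omega(L-j)=\omega|F'|$. (This gain from a larger subset is the one exploited in~\cite{JTK}.) Hence
\begin{equation}\label{drop}
\|\hat c_{\Omega\setminus I'}\|\le A\sqrt\omega\,\ell=X\ell/b .
\end{equation}

\subsection*{Step 2: Two consecutive residuals}

Let $E=\|y\|^2-\|P\Phi x\|^2$. Since $\|y\|^2=\|r\|^2+\|\Phi x\|^2$, we have $E=\|r\|^2+\|(\Id-P)p\|^2$, and so
\begin{equation}\label{Ebound}
\|s\|^2\le E\le\|v\|^2 .
\end{equation}
Let $d=s'-s$, which lies in the range of $P$. Then $P\Phi x'=P\Phi x-d$. Using $\Phi x=\Phi x_\Omega+p$ and $\ip{g}{x_\Omega}=0$, we find
\begin{equation}\label{identity}
E'-E=2\re\ip{d}{\Phi x}-\|d\|^2=2\re\ip{g'}{x_\Omega}+2\re\ip{d}{Pp}-\|d\|^2 .
\end{equation}

Next we bound $\|d\|$ from below. By \eqref{H1}, $a\|w\|\le\|\Phi_\Omega^*w\|\le b\|w\|$ for $w$ in the range of $P$. Apply the upper bound to $s'-s$ and the lower bound to $s'+s$. The parallelogram law gives
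\begin{align}
\|d\|^2-h(\|s\|^2+\|s'\|^2)
&=\Big(1-\frac h2\Big)\|s'-s\|^2-\frac h2\|s'+s\|^2\nonumber\\
&\ge\frac{2-h}{2b^2}\|g'-g\|^2-\frac{h}{2a^2}\|g'+g\|^2\nonumber\\
&=\frac{\|g\|^2+\|g'\|^2}{2b^2}-2\nu\re\ip{g'}{g},
\qquad \nu=\frac1{2b^2}+\frac1{a^2+b^2}. \label{par}
\end{align}
In the last line we used $(1-h)/b^2=h/a^2=1/(a^2+b^2)$. Since $b^2\ge3/2$, we have $\nu\le1$.

\subsection*{Step 3: The potential}

Let $t=\theta/(X+\theta)\in(0,1)$, and define
\[
V=(1+t)E+h\|s\|^2-\frac{\|g\|^2}{2b^2}.
\]
From $\|g\|\le b\|s\|$, \eqref{Ebound} and \eqref{vbound},
\begin{equation}\label{Vbound}
\tfrac12\|s\|^2\le V\le2\|v\|^2+\tfrac12\|s\|^2\le8(\|s\|^2+\|\eta\|^2).
\end{equation}
Multiply \eqref{identity} by $1+t$, and split $(1+t)\|d\|^2$ into $t\|d\|^2$ and $\|d\|^2$. For the first part, \eqref{Pp} gives
\[
2(1+t)\re\ip{d}{Pp}-t\|d\|^2\le(1+t)^2\theta^2\ell^2/t .
\]
For the second part we use \eqref{par}. After adding the change in the last two terms of $V$, we obtain
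\[
V'-V\le-2h\|s\|^2+2\re\ip{g'}{(1+t)x_\Omega+\nu g}-\frac{\|g'\|^2}{b^2}+\frac{(1+t)^2\theta^2\ell^2}{t}.
\]
The vector $g'$ is supported on $\Omega\setminus I'$, and $|(1+t)x_i+\nu g_i|\le(1+t)|\hat c_i|$ for $i\in\Omega$. By \eqref{drop}, the two middle terms add up to at most
\[
2(1+t)X\ell\,\frac{\|g'\|}{b}-\frac{\|g'\|^2}{b^2}\le(1+t)^2X^2\ell^2 .
\]
Our choice of $t$ gives
\[
(1+t)^2\Big(X^2+\frac{\theta^2}{t}\Big)=(X+2\theta)^2\,\frac{X^2+X\theta+\theta^2}{(X+\theta)^2}\le(X+2\theta)^2 .
\]
Therefore $V'-V\le-2h\|s\|^2+(X+2\theta)^2\ell^2$. By \eqref{ell}, the definition of $D$ and convexity,
\[
(X+2\theta)^2\ell^2\le2h\big(q\|s\|+D\|\eta\|\big)^2\le2h\Big(q\|s\|^2+\frac{D^2\|\eta\|^2}{1-q}\Big).
\]
Put $\varepsilon=(1+D/(1-q))\|\eta\|$. Since $\|s\|^2\ge V/8-\|\eta\|^2$ by \eqref{Vbound}, we conclude that
\begin{equation}\label{contract}
V'\le V+2h(1-q)\big(\varepsilon^2-V/8\big)=\rho V+8(1-\rho)\varepsilon^2 .
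\end{equation}

\subsection*{Step 4: The error bound and the number of iterations}

Write $V_k$ for the potential at iteration $k$. At $k=0$ we have $v=y$, so $V_0\le\frac52\|y\|^2$. By \eqref{contract}, $V_k\le\frac52\rho^k\|y\|^2+8\varepsilon^2$. Then \eqref{vbound} and \eqref{Vbound} give
\[
\|v\|^2\le6V_k+4\|\eta\|^2\le15\rho^k\|y\|^2+52\varepsilon^2,
\]
so $\|v\|\le4\rho^{k/2}\|y\|+8\varepsilon$. Finally, $a\|c-x_\Omega\|\le\|v-\eta\|$ and $\|x_F\|\le A\|p\|\le A\|v\|$. This proves \eqref{error}.

Now let $\eta=0$, and put $\sigma_k=\|c_{\Omega\setminus I_k}\|^2$. The least squares property gives $\|s\|\le\|r\|\le\|\Phi c_{\Omega\setminus I_k}\|$, so $V_k\le8b^2\sigma_k$. In the other direction, $a^2\sigma_k\le a^2\|c-x_\Omega\|^2\le\|v\|^2\le6V_k$. Hence $\sigma_{k+j}\le48\kappa\rho^j\sigma_k$ for all $j,k\ge0$. For $j=\lceil\ln(96\kappa)/(1-\rho)\rceil$ the right side is at most $\sigma_k/2$. Lemma~\ref{sums}, applied to the numbers $|c_i|^2$ and the sums $\sigma_0,\sigma_j,\dots,\sigma_{Kj}$, shows that $\sigma_{Kj}=0$. From that iteration on we have $V=0$, hence $v=0$, $x=c$, $r=0$ and $\hat c=c$. \qed

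\section{Proof of Theorem~\ref{sharp}}\label{app:sharp}

The lower bounds on $\theta_*$ follow from Theorem~\ref{main}. If $\theta<1/(\Gamma+2)$, then since $Ab\ge1$,
\[
q\le\Gamma\theta\,\frac{1+2\theta}{1-\theta^2}\le\frac{\Gamma\theta}{1-2\theta}<1 .
\]
If $\theta\le2/(5\Theta)$, then
\begin{equation}\label{67}
q\le\frac{\Gamma\sqrt\omega\,\theta+2\sqrt\kappa\,\theta^2}{1-\theta^2}\le\frac{2/5+8/25}{21/25}=\frac67 .
\end{equation}
For the upper bounds, put
\[
\tau=\sqrt{\frac{\omega}{2-\omega}},\qquad \theta_1=\frac1{\tau\Gamma},\qquad \theta_2=\sqrt{\frac{2a}{a+b}} .
\]
We have $\theta_1\le\sqrt2/(\Gamma\sqrt\omega)$ and $\theta_2\le\sqrt2\,\kappa^{-1/4}$, and $\theta_1=1/\Gamma$ when $\omega=1$. So it suffices to construct a failure whenever $\min\{\theta_1,\theta_2\}<\theta<1$.

To leave room for a final perturbation, increase $a$ and decrease $b$, $A$ and $\theta$ slightly. We keep the same letters for the new values and for the quantities derived from them. We may assume that $\min\{\theta_1,\theta_2\}<\theta$, $a<1$, $A>1$ and $b^2>\sqrt2$ hold for the new values, and that $(1-\theta^2)b^2\ne1$.

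\subsection*{The construction}

Let $u_1,\dots,u_4$ be an orthonormal basis of $\mathbb R^4$, and let $z_j=\theta u_j+\sqrt{1-\theta^2}\,u_{j+2}$ for $j=1,2$. We use four disjoint groups of indices $B,C,F_1,F_2$ and attach a vector $w_G\in\mathbb R^4$ to each group $G$. We take
\[
w_B=\frac{au_1+bu_2}{\sqrt2},\qquad w_C=\frac{au_1-bu_2}{\sqrt2}.
\]
The vectors $w_{F_1},w_{F_2}$ will be an orthogonal basis of the span of $z_1,z_2$, with lengths $A$ or $1/A$. Let $(e_i)$ be orthonormal vectors orthogonal to $\mathbb R^4$. For $i\in G$ define the unit column
\[
\phi_i=\frac{w_G}{\sqrt{|G|}}+\beta_G\Big(e_i-\frac1{|G|}\sum_{j\in G}e_j\Big),\qquad \beta_G^2=\frac{|G|-\|w_G\|^2}{|G|-1}.
\]
Then $\Phi$ maps the unit vector $\mathbf 1_G/\sqrt{|G|}$ to $w_G$. On vectors supported in $G$ with sum zero, it acts as $\beta_G$ times an isometry. The images of these four subspaces are orthogonal to one another and to $\mathbb R^4$.

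For large groups each $\beta_G$ is close to $1$. The columns are then linearly independent, and \eqref{H1}--\eqref{H3} hold for $\Omega=B\cup C$ and all $F\subseteq F_1\cup F_2$. Furthermore, if $y\in\mathbb R^4$ and the selected set is a union of groups, then $\hat c$ is constant on each group $G$. Its value there is $|G|^{-1/2}$ times the corresponding entry for the $4\times4$ matrix with columns $w_G$.

Let $n$ be large, $|B|=|C|=n$ and $c=\mathbf 1_{B\cup C}$, so that $y=\sqrt{2n}\,au_1$. Let $m=\lceil(2n+1)/\omega\rceil-n-1$, so that $n/m\to\tau^2$. We first find a set $I_*$ of size $n+m$ from which the iteration, with subset size $n+m$, never selects all of $B\cup C$. As before, $h=a^2/(a^2+b^2)$.

\subsection*{Case 1: $\theta>\theta_1$}

Let $|F_2|=\lfloor hm\rfloor$, $|F_1|=m-|F_2|$, $w_{F_j}=z_j/A$ and $I_*=B\cup F_1\cup F_2$. Consider
\begin{align*}
v&=y-2h\sqrt n\,w_B=\sqrt{2n}\,\big(a(1-h)u_1-bhu_2\big),\\
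p&=\theta\sqrt{2n}\,\big(a(1-h)z_1-bhz_2\big).
\end{align*}
The vector $v-p$ is orthogonal to $z_1$ and $z_2$, and its projection onto the span of $u_1,u_2$ is $(1-\theta^2)v$. Also $\ip{v}{w_B}=0$ and $\ip{v}{w_C}=2hb^2\sqrt n$. So $v-p$ is the least squares residual for $I_*$, and the moduli of the entries of $\hat c$ are
\[
B:\ 2h,\qquad C:\ 2h(1-\theta^2)b^2,\qquad F_1:\ A\theta a(1-h)\sqrt{\frac{2n}{|F_1|}},\qquad F_2:\ A\theta bh\sqrt{\frac{2n}{|F_2|}} .
\]
The last two both tend to $Ab\theta\tau\sqrt{2h}=2h\,\theta/\theta_1>2h$. Take $n$ so large that both exceed $2h$. If $(1-\theta^2)b^2<1$, the entries on $C$ are strictly the smallest, and $I_*$ is selected again. If $(1-\theta^2)b^2>1$, the entries on $B$ are strictly the smallest, and the next set is $C\cup F_1\cup F_2$. Changing the signs of $u_2$ and $u_4$ exchanges $w_B$ and $w_C$, fixes $y$ and $w_{F_1}$, and negates $w_{F_2}$. Hence the following set is $I_*$ again.

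With a step size $\mu$ as in Remark~3, only the entries on $C$ change. The same argument applies with $\mu(1-\theta^2)b^2$ in place of $(1-\theta^2)b^2$.

\subsection*{Case 2: $\theta_2<\theta\le\theta_1$}

Decrease $\theta$ to $\theta_2$, so that $\theta^2(a+b)=2a$. Let $|F_1|=|F_2|=m$ and
\[
w_{F_1}=\frac{A(z_1+z_2)}{\sqrt2},\qquad w_{F_2}=\frac{A(z_1-z_2)}{\sqrt2},\qquad I_*=B\cup F_1 .
\]
The vector $r=y-\sqrt n\,(a\theta/A)\,w_{F_1}$ is orthogonal to $w_{F_1}$, and
\[
\ip{r}{w_B}=\sqrt n\,\big(a^2-a\theta^2(a+b)/2\big)=0 .
\]
So $r$ is the residual for $I_*$, and the entries of $\hat c$ are
\[
B:\ 0,\qquad C:\ \frac{2a^2b}{a+b},\qquad F_1:\ \frac{a\theta}{A}\sqrt{\frac nm},\qquad F_2:\ Aa\theta\sqrt{\frac nm}.
\]
We have $\tau\theta\le1/\Gamma<\sqrt2\,a/(Ab^2)<a$. For large $n$ the entries on $F_1$ are therefore less than $a^2$, while those on $C$ exceed $a^2$. Since $A>1$, the next set is $C\cup F_2$. Changing the signs of $u_2$ and $u_4$ now exchanges both $w_B$ with $w_C$ and $w_{F_1}$ with $w_{F_2}$. Hence the following set is $I_*$ again.

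\subsection*{Reaching $I_*$ from the prescribed initialization}

Fix $n$. By linear independence, the span of the columns contains a unit vector $u$ such that $\ip{u}{\phi_i}\ne0$ exactly when $i\in I_*$. Append the unit column $\phi_0=\sqrt{1-\epsilon^2}\,e_0+\epsilon u$, where $e_0$ is a new orthogonal direction, and give it a coefficient $c_0>0$. Set
\[
\Omega=\{0\}\cup B\cup C,\qquad K=2n+1,\qquad L=n+m+1=\lceil K/\omega\rceil .
\]
At $\epsilon=0$ the columns are linearly independent and \eqref{H1}--\eqref{H3} hold strictly for the original parameters. The same is therefore true for small $\epsilon>0$.

If the selected set contains $0$, then changing $c_0$ changes $\hat c_0$ by the same amount and affects no other entry of $\hat c$. The other entries are continuous in $\epsilon$, and at $\epsilon=0$ they are those computed above. Fix $\epsilon>0$ so small that the strict comparisons between selected and rejected entries persist, and then take $c_0$ large. The $L$ largest entries of $\Phi^*y$ are then those on $\{0\}\cup I_*$, and the index $0$ is never dropped. The remaining indices stall or cycle as above, and $\hat c$ is never equal to $c$. \qed

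\section{Proof of Theorem~\ref{ksteps}}

We show that $\sigma_k=\|c_{T\setminus I_k}\|^2$ is at least halved in every iteration. The comparison of rejected and selected entries follows Foucart~\cite{F}. Write $I=I_k$, $I'=I_{k+1}$, $u=\Phi c_{T\setminus I}$ and $\alpha=\sqrt{\sigma_k}$.

For $i\in T\cap I$, the assumptions give $\|\phi_i\|\ge1-\delta>\delta/A\ge\|P_{I\setminus\{i\}}\phi_i\|$, where $\phi_i$ is the $i$th column. So every vector in $\ker\Phi_I$ vanishes on $T\cap I$, and $\Phi_I^\dagger\Phi_Ic_I=c_I$. It follows that
\[
\hat c_I=c_I+\Phi_I^\dagger P_Iu,\qquad r=u-P_Iu,\qquad \|P_Iu\|\le\delta\alpha/A .
\]
Let $Z=T\setminus(I\cup I')$ and $S=(T\setminus I')\cup(I'\setminus T)$. Define $\tilde c$ to equal $c$ on $(T\cap I)\setminus I'$, to equal $\Phi_Z^*\Phi_Zc_Z$ on $Z$, and to vanish elsewhere. By \eqref{old}, $\|\tilde c\|\ge(1-\delta)^2\sqrt{\sigma_{k+1}}$. We bound $e=(\hat c-\tilde c)_S$ on three sets that partition $S$.
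\begin{itemize}
\item On $S\cap I$ it agrees with $\Phi_I^\dagger P_Iu$, whose norm is at most $\delta\alpha$.
\item On $J=I'\setminus(T\cup I)$ it equals $\Phi_J^*P_Ju-\Phi_J^*P_Iu$. Since $J\cap T=\emptyset$, its norm is at most $2\delta\alpha$.
\item On $Z$ it equals $\Phi_Z^*P_Z\Phi c_{T\setminus(I\cup Z)}-(P_I\Phi_Z)^*P_Iu$, whose norm is at most $(\delta+\delta^2)\alpha$.
\end{itemize}
Since $|T\setminus I'|\le|I'\setminus T|$, the selection rule gives $\|\hat c_{T\setminus I'}\|\le\|\hat c_{I'\setminus T}\|=\|e_{I'\setminus T}\|$. Thus $\|\tilde c\|\le\|e_{I'\setminus T}\|+\|e_{T\setminus I'}\|\le\sqrt2\,\|e\|$. For $\delta\le1/7$ we obtain
\[
\sigma_{k+1}\le\frac{2\delta^2\big(5+(1+\delta)^2\big)}{(1-\delta)^4}\,\sigma_k\le\frac{103}{216}\,\sigma_k\le\frac{\sigma_k}2 .
\]
By Lemma~\ref{sums}, $\sigma_K=0$. At iteration $K$ we then have $u=0$, and so $\hat c=c$.

To see that $K$ iterations can be needed, let $N=K+L$, $T=\{1,\dots,K\}$ and $c_i=\epsilon^{2i}$ for $i\in T$. Let $H_{ij}=1$ if exactly one of $i,j$ lies in $T$, and $H_{ij}=0$ otherwise. For small $\epsilon>0$ the matrix $\Phi=(\Id+\epsilon H)^{1/2}$ satisfies \eqref{old}. Suppose that $I_k\cap T=\{1,\dots,k\}$ with $k<K$, which is true for $k=0$. Expanding the formulas for $\hat c_I$ and $r$ in $\epsilon$ gives
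\[
\hat c=c+\epsilon Hc_{T\setminus I_k}+O(\epsilon^2c_{k+1}).
\]
The first $k+1$ entries are at least $(1-o(1))c_{k+1}$. The $L$ entries outside $T$ equal $(1+o(1))\epsilon c_{k+1}$, and the remaining entries are $O(\epsilon^2c_{k+1})$. Hence $I_{k+1}\cap T=\{1,\dots,k+1\}$, and $\hat c\ne c$ at every iteration $k<K$. \qed

\section{Proof of Corollary~\ref{gauss}}

Set $a^2=\lambda/2$, $b^2=3\Lambda/2$, $A^2=2\max\{\Lambda,1/\lambda\}$ and $\epsilon=1/(5\Gamma)$. Then $\epsilon\le1/5$ and $\Gamma^2\le9(\Lambda^2/\lambda)\max\{\Lambda,1/\lambda\}$.

For $d\le M$, the singular values of an $M\times d$ matrix with independent $N(0,1/M)$ entries are within $\sqrt{d/M}+\xi$ of $1$ with probability at least $1-2e^{-M\xi^2/2}$~\cite[Thm.~II.13]{DS}. For each $S$ of size $3L$, the matrix $\Phi_S\Sigma_{SS}^{-1/2}$ has this distribution. Take $\xi=\epsilon/6$ and use a union bound over $S$. If $C_0$ is large enough, then with probability at least $1-2e^{-L}$,
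\[
\big|\,\|\Phi z\|^2-z^*\Sigma z\,\big|\le\epsilon\,z^*\Sigma z\qquad\text{for all $3L$-sparse } z .
\]
On this event, \eqref{H1} and \eqref{H2} hold for every union of blocks $\Omega$ with $|\Omega|\le L$. Let $z$ be supported on $\Omega$, and let $\tilde z$ be $2L$-sparse and supported outside $\Omega$. Then $\tilde z^*\Sigma z=0$, so
\[
|\ip{\Phi z}{\Phi\tilde z}|\le\epsilon\,(z^*\Sigma z)^{1/2}(\tilde z^*\Sigma\tilde z)^{1/2}\le2\epsilon\,\|\Phi z\|\,\|\Phi\tilde z\| .
\]
Thus \eqref{H3} holds with $\theta=2/(5\Gamma)$. For $\omega=1$ we have $\Theta=\Gamma$, and \eqref{67} gives $q\le6/7$. \qed

\end{document}
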